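# The Critical Observation Time of a Continuous Time GARCH(p,q) Process with Delay

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how long a continuous time GARCH process with delays $p,q>0$ must be observed before its two delay kernels are known. The record consists of the variance and the quadratic variation of the price on $[-(p\vee q),T]$. It is a function of the price path when the driving Lévy process has a known, non-zero Brownian coefficient. We assume that the Lévy measure is infinite.

If $T>p+q$, then almost surely every model that fits the record also fits the entire future. If moreover the parameter is minimal or the initial segment is deterministic, only the true parameter fits. If $T<p+q$, the initial segment is deterministic with finite variation, and the Lévy measure is absolutely continuous, then almost surely an infinite-dimensional space of smooth perturbations of the kernels leaves the record unchanged. In that case no estimator is almost surely correct for all parameters, although for $T>p$ the laws of the record are pairwise singular.

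**MSC:** 60G51, 60H20, 62M09, 45E10.

**Keywords:** Lévy process; CDGARCH process; identifiability; theorem of supports; high frequency data.

## 1. Introduction

The GARCH model of Engle [12] and Bollerslev [2] expresses the conditional variance of a return as a linear function of past variances and past squared returns. Klüppelberg, Lindner and Maller [17] carried this feedback into continuous time with the COGARCH process, in which a single Lévy process drives both price and variance. Its finitely many parameters are usually estimated over a growing horizon [14].

The CDGARCH$(p,q)$ process originates in the thesis of Tran [24] and in work of Dunsmuir, Goldys and Tran. It replaces the two coefficient vectors of the GARCH model by delay measures on intervals of lengths $p$ and $q$. Nie [21] established its existence, positivity and moment properties under Lévy noise, but did not consider whether the delay measures can be learned from data.

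For an affine delay equation with additive Brownian noise, the corresponding problem requires a horizon tending to infinity; see Reiß [22]. The CDGARCH equation is different, because the noise in the variance equation is visible in the price. A record therefore imposes exact linear constraints on the unknown kernels. Any record, however short, supplies infinitely many constraints on infinitely many unknowns, and it is not evident when they suffice.

We show that, after an initial window of length $p\vee q$, the critical time is $p+q$. Sufficiency requires infinite jump activity and allows random initial data, including stationary data. Necessity is proved for deterministic initial segments of finite variation and infinite, absolutely continuous Lévy measures. We do not decide the boundary case $T=p+q$.

The closest earlier work is in system identification. Belkoura [1] studied identifiability of convolution equations on bounded intervals under sufficiently rich inputs, and we also work in a convolution algebra of distributions. For finite-dimensional systems in discrete time, Camlibel, van Waarde and Rapisarda [5] found the shortest informative experiment. For a minimal scalar system of known order $n$ it has length $3n+1$, which corresponds to our total length $3p$ when $p=q$. Their proof counts ranks of Hankel matrices. Counting is not available for distributed delays, and we know of no earlier sharp almost sure threshold in that setting.

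Our proof of sufficiency combines a resampling argument with a continuous version of the classical fact that two short linear recurrences cannot agree for a long time and then separate (Massey [19]). For necessity, we first make two jumps so large that the relevant operator is invertible. We then transfer solvability, with a loss of regularity, to almost all jump sizes. The idea of propagating a determinant bound from one good parameter value is borrowed from localization theory; see Bourgain [3].

Section 2 describes the model and Section 3 collects preliminary results. Section 4 states the pathwise results, and Section 5 their statistical consequences. Their proofs are given in Section 6.

## 2. The CDGARCH Model

Fix $p,q>0$ and put $r:=p\vee q$. Let $(L_t)_{t\ge -r}$ be a Lévy process with respect to a filtration satisfying the usual conditions. Write $\sigma_L\ge0$ for its Brownian coefficient, $\Pi_L$ for its Lévy measure, and $S:=[L,L]$. The price $Y$ and variance $X$ satisfy $X=\Phi$ on $[-r,0]$ and

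$$Y_t=\int_{-r}^t\sqrt{X_{s-}}\,dL_s,\qquad t\ge -r,$$

$$X_t=\Phi_0+\eta t+\int_{[0,p]}\int_{-u}^{t-u}X_s\,ds\,\mu(du)+\int_{[0,q]}\int_{(-u,t-u]}X_{s-}\,dS_s\,\nu(du),\qquad t\ge0. \tag{2.1}$$

This is the model of [21], with lags counted positively and the price extended to the initial window. As there,

$$\mu(du)=-c_\mu\delta_0(du)+f_\mu(u)\,du,\qquad \nu(du)=c_\nu\delta_0(du)+f_\nu(u)\,du,$$

where $\eta,c_\mu,c_\nu>0$ and $f_\mu\in C[0,p]$, $f_\nu\in C[0,q]$ are non-negative. Let $\Theta$ be the set of these parameters $\theta=(\eta,\mu,\nu)$, with the uniform topology on the densities. Let $\mathcal M\supset\Theta$ be the space of all triples consisting of a real number and finite signed measures on $[0,p]$ and $[0,q]$.

**Assumptions 2.1.**

(a) $\Pi_L(\mathbb R)=\infty$, and $\Phi$ is càdlàg and adapted with $\inf\Phi>0$ almost surely.

(b) $\Phi$ is deterministic.

(c) $\Phi$ has finite variation and $\Pi_L$ is absolutely continuous.

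No moment conditions are needed. Put $v(ds):=X_{s-}\,dS_s=d[Y,Y]_s$, and extend $X$ and $v$ by zero to the left of $-r$. The *record* up to time $T$ is the pair $(X,v)$ on $[-r,T)$. If $\sigma_L>0$ is known, the price path determines the record, because the continuous part of $[Y,Y]_t$ is $\sigma_L^2\int_{-r}^tX_s\,ds$.

With $D$ denoting the distributional derivative, (2.1) reads

$$DX=\eta+\mu*X+\nu*v\quad\text{on }(0,\infty). \tag{2.2}$$

**Definition 2.2.** A parameter $\theta'\in\mathcal M$ *fits up to time* $T\in(0,\infty]$ if $(X,v)$ satisfies (2.2) on $(0,T)$ with $\theta'$ in place of $\theta$. Equivalently, $\theta'$ generates the same path on $[0,T)$ from the same $\Phi$ and $L$. The parameters that fit form the affine space $\theta+\mathcal N_T$, where

$$\mathcal N_T:=\{(\chi,a,b)\in\mathcal M:\ \chi+a*X+b*v=0\text{ on }(0,T)\}.$$

## 3. Preliminaries

### 3.1. Driving Lévy process

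Since $S$ is non-decreasing, (2.1) can be solved path by path. This remains true for parameters in $\mathcal M$, and with $\eta t$ replaced by any càdlàg forcing term $F$ of locally finite variation with $F_0=0$.

Indeed, on functions $Z$ vanishing on $(-\infty,0]$, the integral operator $\mathcal R$ in (2.1) satisfies

$$\sup_{s\le t}|\mathcal RZ_s|\le\int_{(0,t]}|Z_{s-}|\,d\Gamma_s,\qquad \Gamma_t:=\|\mu\|t+\|\nu\|(S_t-S_0).$$

So $\mathcal R^n$ has norm at most $\Gamma_t^n/n!$, and a Neumann series gives a unique solution. This solution is non-anticipating, Borel in the data, linear in $(\Phi,F)$, and of locally finite variation on $[0,\infty)$. For $\theta\in\Theta$ and positive $\Phi$, we have $dX\ge-c_\mu X\,dt$ as long as $X$ is positive. Hence $X_t\ge\Phi_0e^{-c_\mu t}$.

The next lemma holds because an infinitely divisible law with infinite Lévy measure has no atoms [23, Theorem 27.4].

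**Lemma 3.1.** *Let $\Pi_L(\mathbb R)=\infty$. If $\varphi$ is a bounded deterministic real function with bounded support, and $\varphi$ is not almost everywhere zero, then $\int\varphi\,dS$ has no atoms.*

Several events below assert the existence of elements of $\mathcal M$ satisfying countably many Borel conditions. Such events are analytic, hence universally measurable, and we use them without further comment.

### 3.2. Convolution and entire functions

For a distribution $F$, put $\ell(F):=\inf\operatorname{supp}F$ and $\bar\ell(F):=\sup\operatorname{supp}F$. The Titchmarsh–Lions theorem [15, Theorem 4.3.3] states that non-zero compactly supported distributions satisfy

$$\ell(F*G)=\ell(F)+\ell(G),\qquad \bar\ell(F*G)=\bar\ell(F)+\bar\ell(G). \tag{3.1}$$

By truncation, the first identity also holds when the supports are only bounded on the left.

We write $\hat F(z):=\langle F,e^{-z\,\cdot}\rangle$ and $\mathcal FF(\xi):=\hat F(i\xi)$. We use three further facts.

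- A quotient of entire functions of exponential type, if it is entire, has exponential type (Lindelöf's theorem; see [18]).
- Every open interval supports a real $\phi\in C_c^\infty$ with
$$\mathcal F\phi(0)=1,\qquad|\mathcal F\phi(\xi)|\le Ce^{-3|\xi|^{3/4}}. \tag{3.2}$$
Any normalized bump function of Gevrey order in $(1,4/3)$ will do.
- If $Q$ is a real polynomial of degree at most $d$ on $\mathbb R^2$, $\mathcal B$ is a disc and $E\subset\mathcal B$ has positive area, then (Brudnyi and Ganzburg [4])
$$\sup_{\mathcal B}|Q|\le\big(8|\mathcal B|/|E|\big)^d\sup_E|Q|. \tag{3.3}$$

## 4. The critical observation time

### 4.1. Long records

The *transfer function* of $\theta$ is $\hat\nu(z)/(z-\hat\mu(z))$. We call $\theta$ *minimal* if the numerator and denominator have no common complex zero, and either $p\in\operatorname{supp}\mu$ or $q\in\operatorname{supp}\nu$. This is the analogue of the usual identifiability condition for GARCH models [13].

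**Theorem 4.1.** *Let $\theta\in\Theta$ and $T>p+q$, and suppose Assumption 2.1(a) holds.*

*(a) Almost surely $\mathcal N_T=\mathcal N_\infty$, and every $\theta'\in\mathcal M$ that fits up to time $T$ has the same transfer function as $\theta$.*

*(b) If $\theta$ is minimal, or if $\Phi$ is deterministic, then almost surely $\mathcal N_T=\{0\}$.*

A single null set serves for all competitors, including those chosen after the path has been seen.

**Remark 4.1.** The theorem allows $\Phi$ to be a segment of a positive, non-anticipating stationary solution. A minimal stationary model with infinite activity and known $\sigma_L>0$ is therefore determined by its price path on any fixed interval longer than $p+q+p\vee q$. The Lévy measure need not be known.

**Remark 4.2.** Infinite activity is necessary in (b). If $\Pi_L$ is finite, then with positive probability there is no jump before $T$. On that event $v=\sigma_L^2X\,dt$, so $(0,-\sigma_L^2b,b)\in\mathcal N_T$ for every $b$ supported in $[0,p\wedge q]$.

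### 4.2. Short records

**Theorem 4.2.** *Let $0<T<p+q$ and suppose Assumptions 2.1(a)–(c) hold. There is $\kappa>0$, depending only on $p,q,T$, such that for every $\theta\in\Theta$ the space*

$$\{(a,b)\in C_c^\infty(\kappa,p-\kappa)\times C_c^\infty(\kappa,q-\kappa):\ (0,a,b)\in\mathcal N_T\}$$

*is almost surely infinite-dimensional.*

Under Assumptions 2.1(a)–(c), the dimension of $\mathcal N_T$ thus drops from infinity to zero at the non-random time $p+q$, whatever the parameter. If $f_\mu$ and $f_\nu$ are strictly positive, small multiples of the perturbations in Theorem 4.2 give competitors within $\Theta$ itself.

## 5. Estimation

In this section $\Phi$ and the law of $L$ are fixed, and $\mathbb P_\theta$ denotes the law under $\theta$. Two prescribed parameters can be told apart before the critical time.

**Proposition 5.1.** *Suppose Assumptions 2.1(a) and (b) hold and $T>p$. Then distinct parameters in $\Theta$ give mutually singular laws of the record up to time $T$.*

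Theorem 4.2 therefore does not by itself exclude an exact estimator, since its competitors depend on the path. On the other hand, pairwise singular families need not admit an exact estimator; see Mauldin, Preiss and von Weizsäcker [20]. The CDGARCH model is such a family when $p<T<p+q$.

**Theorem 5.2.** *Let $0<T<p+q$ and suppose Assumptions 2.1(a)–(c) hold. Every non-empty open subset of $\Theta$ contains a compact set carrying a probability measure $\pi$ with the following property. For every measurable estimator $\hat\theta$ based on $L$ and $X|_{[-r,T]}$,*

$$\mathbb P_\theta(\hat\theta=\theta)=0\quad\text{for }\pi\text{-almost every }\theta.$$

**Corollary 5.3.** *Suppose Assumptions 2.1(a)–(c) hold and $\sigma_L>0$ is known. Let $Y$ be observed on equidistant grids of $[-r,T]$ with mesh tending to zero.*

*(a) If $T>p+q$, then for every compact $\Theta_0\subset\Theta$ there are estimators that are consistent at every point of $\Theta_0$.*

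*(b) If $0<T<p+q$, then every non-empty open subset of $\Theta$ contains a compact set for which no such estimators exist.*

## 6. Proofs

### 6.1. Long records

In this subsection, juxtaposition of distributions denotes convolution. All supports are bounded on the left, so these products are associative and commutative. Put

$$A:=D\delta_0-\mu,\qquad \alpha:=D(AX-\nu v).$$

Then $\ell(A)=\ell(\nu)=0$. By (2.1), $AX-\nu v=DG$, where

$$G_t:=\Phi_{t\wedge0}-\int_{-\infty}^{t\wedge0}(\mu*\Phi)(s)\,ds-(\nu*v)\big((-\infty,t\wedge0]\big)+\eta t^+. \tag{6.1}$$

Hence $\alpha=D^2G$ is supported in $[-r,0]$ and is determined by the data up to time $0$.

For $(\chi,a,b)\in\mathcal N_T$, define

$$W:=a\nu+bA,\qquad \rho:=D(aX+bv).$$

The distribution $W$ is supported in $[0,p+q]$. It vanishes exactly when $\theta+(\chi,a,b)$ and $\theta$ have the same transfer function. Since $\rho$ vanishes on $(0,T)$, we can write

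$$\rho=\beta+\gamma,\qquad\operatorname{supp}\beta\subset[-r,0],\qquad\operatorname{supp}\gamma\subset[T,\infty).$$

Expanding the definitions gives

$$A\rho=a\alpha+D(Wv). \tag{6.2}$$

For $\tau\ge0$, *resampling at $\tau$* means keeping $\Phi$ and $S|_{[-r,\tau]}$, and replacing the later increments of $S$ by an independent copy. We mark the resulting objects by tildes. Then $\tilde G=G$, $\tilde\alpha=\alpha$, and almost surely

$$\ell(v-\tilde v)=\tau. \tag{6.3}$$

Indeed, $X_{s-}>0$, and every interval $(\tau,\tau+\epsilon)$ contains jumps of $S$ that are not jumps of $\tilde S$. Moreover, for an event $E$ depending on $(\Phi,S)$ and its resampled copy $\tilde E$, conditional independence and Jensen's inequality give

$$\mathbb P(E\cap\tilde E)\ge\mathbb P(E)^2. \tag{6.4}$$

**Proof of Theorem 4.1.** (a) For rational $\tau>0$, let $E_\tau$ be the event that some element of $\mathcal N_T$ satisfies

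$$W\ne0,\qquad p+q<\ell(W)+\tau<T. \tag{6.5}$$

Resample at $\tau$, and suppose that $E_\tau$, $\tilde E_\tau$ and (6.3) all hold. Choose witnesses $(\chi,a,b)$ and $(\tilde\chi,\tilde a,\tilde b)$. Multiply (6.2) by $\tilde W$, multiply its resampled version by $W$, and subtract. Since $\tilde Wa-W\tilde a=A(a\tilde b-\tilde ab)$, we obtain

$$A\Delta=D\big(W\tilde W(v-\tilde v)\big), \tag{6.6}$$

where

$$\Delta:=\big[\tilde W\beta-W\tilde\beta-(a\tilde b-\tilde ab)\alpha\big]+\big[\tilde W\gamma-W\tilde\gamma\big].$$

Put $m:=\ell(W)\wedge\ell(\tilde W)\ge0$. The first bracket is supported in $(-\infty,p+q]$ and the second in $[T+m,\infty)$. So $\Delta$ vanishes on $(p+q,T+m)$.

On the other hand, (3.1), (6.3) and (6.6) show that $\Delta\neq0$ and

$$\ell(\Delta)=\ell(W)+\ell(\tilde W)+\tau .$$

By (6.5) for both witnesses, this point of $\operatorname{supp}\Delta$ lies in $(p+q,T+m)$, a contradiction. Hence $\mathbb P(E_\tau\cap\tilde E_\tau)=0$, and $\mathbb P(E_\tau)=0$ by (6.4).

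A non-zero $W$ has $\ell(W)\in[0,p+q]$, so it satisfies (6.5) for some rational $\tau>0$. Therefore, almost surely, $W=0$ for every element of $\mathcal N_T$.

Equation (6.2) now reads $A\gamma=a\alpha-A\beta$. The left side is supported in $[T,\infty)$ and the right side in $(-\infty,p]$, so both vanish. Thus

$$\gamma=0,\qquad a\nu=-bA,\qquad a\alpha=A\beta. \tag{6.7}$$

In particular $aX+bv$ is constant on $(0,\infty)$, and $(\chi,a,b)\in\mathcal N_\infty$.

(b) We first show that if $\Phi$ is deterministic, then almost surely

$$\hat\alpha\text{ and }\hat A\text{ have no common zero},\qquad \bar\ell(\alpha)=0. \tag{6.8}$$

By (6.1), $\hat\alpha(0)=\eta>0$. For $z\ne0$, the quantity $-\hat\alpha(z)/z$ differs by a deterministic constant from

$$\int_{(-r,0]}\Phi_{s-}\,e^{-zs}\Big(\int_{[0,-s]}e^{-zu}\nu(du)\Big)dS_s .$$

The integrand tends to $c_\nu\Phi_{0-}>0$ as $s\uparrow0$. Lemma 3.1, applied to its real part, gives $\hat\alpha(z)\ne0$ almost surely. The zeros of $\hat A$ are deterministic and countable, which proves the first claim.

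For the second, $G$ has a jump of size $\Delta\Phi_s-c_\nu\Phi_{s-}\Delta S_s$ at $s\in(-r,0)$. Almost surely the jump times of $S$ avoid those of $\Phi$ and accumulate at $0$ from the left. So $G$ is not affine on any interval $(-\epsilon,0)$, and $\bar\ell(\alpha)=0$.

Now take any element of $\mathcal N_T$. Under either hypothesis of (b), the identities (6.7) show that $\hat a/\hat A$ is entire. It has exponential type and is $O(1/|z|)$ on the imaginary axis. By the Paley–Wiener theorem it equals $\hat k$ for a compactly supported $k\in L^2$. Hence

$$a=Ak,\qquad b=-\nu k,\qquad\beta=\alpha k.$$

Suppose $k\ne0$. Then $\ell(k)=\ell(a)\ge0$, and $\bar\ell(k)>0$ because $k$ is a function. By (3.1),

$$\bar\ell(A)<p,\qquad\bar\ell(\nu)<q,\qquad\bar\ell(\alpha)<0.$$

The first two inequalities contradict minimality, and the third contradicts (6.8). So $k=0$, whence $a=b=0$ and $\chi=0$. ∎

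### 6.2. Short records

We precede the proof of Theorem 4.2 with a deterministic lemma. Functions on intervals are extended by zero. For a compact interval $I$, write $I^\kappa$ for $I$ lengthened by $\kappa$ at both ends, and $I_\kappa$ for $I$ shortened by $\kappa$ at both ends.

**Lemma 6.1.** *Let $I_1,I_2,J$ be compact intervals and $0<2\kappa<|J|$. Let $m_1(w),m_2(w)$ be compactly supported finite signed measures, depending affinely on $w\in\mathbb R^2$. Define*

$$K(w):L^2(I_1)\times L^2(I_2)\to L^2(J),\qquad K(w)(f_1,f_2):=\big(f_1*m_1(w)+f_2*m_2(w)\big)\big|_J .$$

*Suppose $K(w^0)$ is onto for some $w^0$. Then almost every $w$ has the following property. For each $g\in L^2(\mathbb R)$ with $\int|\mathcal Fg(\xi)|e^{|\xi|^{2/3}}d\xi<\infty$, there are $f_j\in L^2(I_j^\kappa)$ such that*

$$f_1*m_1(w)+f_2*m_2(w)=g\quad\text{on }J_\kappa .$$

*Proof.* We use complex scalars; for real $g$ one can take real parts at the end. The adjoint of $K(w)$ is

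$$M(w)h=\big((h*\check m_j(w))|_{I_j}\big)_{j=1,2},$$

where $\check m$ is the reflection of $m$. Define $M^\kappa(w)$ in the same way, with $I_j^\kappa$ in place of $I_j$. By hypothesis, $\|M(w^0)h\|\ge c_0\|h\|$ for some $c_0>0$.

*Step 1: few singular values are very small.* Let $E_n\subset L^2(J)$ be spanned by the exponentials $e^{i\xi t}$ with $\xi\in(2\pi/|J|)\mathbb Z$ and $|\xi|\le2n$. Its dimension $d_n$ is of order $n$.

Let $Q_n(w)$ be the Gram determinant of the image under $M(w)$ of an orthonormal basis of $E_n$. This is a non-negative polynomial of degree at most $2d_n$, and $Q_n(w^0)\ge c_0^{2d_n}$. By (3.3), for any disc $\mathcal B$ containing $w^0$,

$$\big|\{w\in\mathcal B:Q_n(w)\le(c_0/n^2)^{2d_n}\}\big|\le8|\mathcal B|/n^2 .$$

By the Borel–Cantelli lemma, almost every $w$ satisfies $Q_n(w)>(c_0/n^2)^{2d_n}$ for all large $n$. Fix such a $w$ and drop it from the notation. The constants $C,c,c_1,c_2$ below are positive and may depend on $w$, but not on $n$ or on the functions $h$ and polynomials $P$ that appear.

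Put $k:=\lceil\sqrt n\rceil$ and $\Lambda_n:=n^{\sqrt n}$. Let $s_1\le\dots\le s_{d_n}$ be the singular values of $M|_{E_n}$. Since

$$Q_n=\prod_i s_i^2\le s_k^{2k}(1+\|M\|)^{2d_n},$$

we have $s_k\ge\Lambda_n^{-C}$ for large $n$. By the min–max principle,

$$\text{every $k$-dimensional subspace of $E_n$ contains $u\ne0$ with }\|Mu\|\ge\Lambda_n^{-C}\|u\|. \tag{6.9}$$

*Step 2: an a priori estimate.* We claim that

$$N(h):=\max_{\xi\in\mathbb R}|\mathcal Fh(\xi)|e^{-|\xi|^{2/3}}\le C\|M^\kappa h\|,\qquad h\in L^2(J_\kappa). \tag{6.10}$$

The reason is that one approximate null vector of $M^\kappa$ produces, by convolution, $k$ approximate null vectors of $M$.

Let $h\ne0$, let the maximum be attained at $\omega$, and normalize $\mathcal Fh(\omega)=1$. Subadditivity of $|\xi|^{2/3}$ gives $|\mathcal Fh(\omega+\xi)|\le e^{|\xi|^{2/3}}$. Choose $\phi\in C_c^\infty(-\kappa,\kappa)$ satisfying (3.2), and put

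$$H(\xi):=\mathcal Fh(\omega+\xi)\,\mathcal F\phi(\xi).$$

Then $H(0)=1$ and $|H(\xi)|\le Ce^{-2|\xi|^{3/4}}$. In particular, $H$ is the Fourier transform of a function supported in $J$ with $L^2$ norm at most $C$. Hence $|H'|\le C$, and $|H|\ge1/2$ on an interval $[-c_1,c_1]$.

Let $n:=n_1\vee\lceil|\omega|\rceil$, where $n_1$ is a large constant. For a polynomial $P$ of degree less than $k$, define $\phi_P$ by

$$\mathcal F\phi_P(\omega+\xi)=P(\xi)\mathcal F\phi(\xi).$$

Then $\phi_P$ is $e^{i\omega t}$ times a linear combination of derivatives of $\phi$, so it is supported in $(-\kappa,\kappa)$. The function $h_P:=h*\phi_P$ is supported in $J$ and satisfies $\mathcal Fh_P(\omega+\xi)=P(\xi)H(\xi)$.

Suppose $\|P\|_{L^2(-c_1,c_1)}=1$. Expanding $P$ in Legendre polynomials gives

$$|P(\xi)|\le C^k(1+|\xi|)^k\le\Lambda_n^Ce^{|\xi|^{3/4}},\qquad \xi\in\mathbb R.$$

Writing $\pi_n$ for the orthogonal projection onto $E_n$, we deduce

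$$\|h_P\|\ge c_2,\qquad\|\phi_P\|_{L^1}\le\Lambda_n^C,\qquad\|h_P-\pi_nh_P\|\le\Lambda_n^Ce^{-n^{3/4}}. \tag{6.11}$$

The first two bounds follow from Plancherel's theorem. For the third, the Fourier coefficients of $h_P$ on $J$ are $|J|^{-1/2}\mathcal Fh_P(\xi)$. They are bounded by $\Lambda_n^Ce^{-|\xi-\omega|^{3/4}}$, and the omitted frequencies satisfy $|\xi-\omega|>n$.

Since $\log\Lambda_n=o(n^{3/4})$, a sufficiently large $n_1$ ensures $\|\pi_nh_P\|\ge c_2/2$ for every normalized $P$. The linear map $P\mapsto\pi_nh_P$ therefore has a $k$-dimensional range. By (6.9) and (6.11), after enlarging $n_1$ and $C$, some normalized $P$ satisfies $\|Mh_P\|\ge\Lambda_n^{-C}$.

Young's inequality gives $\|Mh_P\|\le\|\phi_P\|_{L^1}\|M^\kappa h\|$. Since also $\log\Lambda_n=o(n^{2/3})$, we conclude that

$$\|M^\kappa h\|\ge\Lambda_n^{-C}\ge ce^{-|\omega|^{2/3}}=cN(h).$$

This proves (6.10).

*Step 3: duality.* For $g$ as in the statement, Plancherel's theorem and (6.10) give $|\langle h,g\rangle|\le C_g\|M^\kappa h\|$ on $L^2(J_\kappa)$. By the Hahn–Banach and Riesz theorems, there is $f\in L^2(I_1^\kappa)\times L^2(I_2^\kappa)$ with

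$$\langle h,g\rangle=\langle M^\kappa h,f\rangle=\langle h,f_1*m_1+f_2*m_2\rangle,\qquad h\in L^2(J_\kappa).$$

This is the assertion. ∎

**Proof of Theorem 4.2.** Fix $\epsilon>0$ with $8\epsilon<\min(p,q,p+q-T)$, and put $\kappa:=\epsilon/4$.

*Step 1: two jumps as parameters.* For $\varrho>0$, let $t_1$ and $t_2$ be the times of the first jumps of $S$ exceeding $\varrho$ in the intervals $(-3\epsilon,-2\epsilon)$ and $(q-6\epsilon,q-5\epsilon)$ respectively. The probability that both exist tends to one as $\varrho\downarrow0$, so it suffices to work on this event.

Let $y_1,y_2$ be the sizes of these jumps, and let $S^0$ be $S$ with them removed. We condition on $(S^0,t_1,t_2)$. Then $y_1$ and $y_2$ are independent, and they have densities by Assumption 2.1(c).

For $w\in\mathbb R^2$, let $X(w)$ solve (2.1) with $X_{s-}\,dS_s$ replaced by

$$v(w):=X(w)_{s-}\,dS^0_s+w_1\delta_{t_1}+w_2\delta_{t_2}.$$

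This is the equation driven by $S^0$, with a forcing term that is affine in $w$. The actual path corresponds to

$$w^*=(\Phi_{t_1-}\,y_1,\ X_{t_2-}\,y_2).$$

Since $X_{t_2-}$ is positive and does not depend on $y_2$, the vector $w^*$ has a density.

Let $m_1(w)$ and $m_2(w)$ be the restrictions of $DX(w)$ and $v(w)$ to $[-r,p+q]$. They are finite signed measures, because $\Phi$ has finite variation. By Section 3.1,

$$m_j(w)=m_j^0+w_1m_j^1+w_2m_j^2.$$

The coefficient of $w_1$ in $X(w)$ vanishes on $(-\infty,0]$. The coefficient of $w_2$ vanishes before $t_2$ and equals $c_\nu$ at $t_2$. Consequently,

$$\begin{aligned}&m_1^1\ \text{ and }\ m_2^1-\delta_{t_1}&&\text{are carried by }(0,\infty),\\ &m_1^2-c_\nu\delta_{t_2}\ \text{ and }\ m_2^2-\delta_{t_2}&&\text{are carried by }(t_2,\infty).\end{aligned} \tag{6.12}$$

*Step 2: one invertible operator.* Put

$$I_1:=[\epsilon,p-\epsilon],\qquad I_2:=[\epsilon,\,t_2-t_1+\epsilon]\subset[\epsilon,q-\epsilon].$$

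The intervals $J':=t_1+I_2$ and $J'':=t_2+I_1$ are adjacent, and their union $J$ contains $[-\epsilon,T+\epsilon]$.

Write the operator of Lemma 6.1 as $K(w)=K^0+w_1K^1+w_2K^2$. By (6.12), $\mathbf 1_{J'}K^2=0$. Therefore, in operator norm,

$$\big(s^{-1}\mathbf 1_{J'}+s^{-2}\mathbf 1_{J''}\big)K(s,s^2)\longrightarrow\mathbf 1_{J'}K^1+\mathbf 1_{J''}K^2\qquad\text{as }s\to\infty .$$

Translate $J'$ back to $I_2$ and $J''$ back to $I_1$. By (6.12), the limit becomes

$$(f_1,f_2)\longmapsto\big(f_2,\ c_\nu f_1+\mathbf 1_{I_1}f_2\big)+R(f_1,f_2)\ \in L^2(I_2)\times L^2(I_1),$$

where each entry of $R$ is a truncated convolution with a finite measure carried by $(0,\infty)$.

Give all these spaces the equivalent norm $\|e^{-\lambda t}f\|_{L^2}$. The first term acts pointwise and is invertible, with an inverse bounded uniformly in $\lambda$. Convolution with a finite measure $m$ carried by $(0,\infty)$ has norm at most $\int e^{-\lambda t}|m|(dt)$, which tends to zero as $\lambda\to\infty$. So the limit operator is invertible, and hence so is $K(s,s^2)$ for large $s$.

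*Step 3: the perturbations.* Since $w^*$ has a density, the conclusion of Lemma 6.1 holds almost surely at $w=w^*$. Let $\psi\in C_c^\infty(2\kappa,3\kappa)$ satisfy (3.2), and apply the lemma to $g:=-\psi*m_2(w^*)$. This gives real $f_j\in L^2(I_j^\kappa)$ with

$$f_1*DX+(f_2+\psi)*v=0\quad\text{on }[-3\kappa,T+3\kappa].$$

Fix a non-zero real $\phi\in C_c^\infty(-\kappa,\kappa)$ and put

$$a:=D(\phi*f_1),\qquad b:=\phi*(f_2+\psi).$$

These functions are smooth and supported in $(\kappa,p-\kappa)$ and $(\kappa,q-\kappa)$. They satisfy $a*X+b*v=0$ on $(0,T)$.

Finally, choose infinitely many $\psi$ with disjoint supports. Each $f_2$ vanishes on $(2\kappa,3\kappa)$, so the functions $f_2+\psi$ are linearly independent. Convolution with $\phi$ is injective by (3.1), so the resulting functions $b$ are linearly independent too. ∎

### 6.3. Estimation

**Proof of Proposition 5.1.** Fix $\theta'\ne\theta$ in $\Theta$ and write $\theta'-\theta=(\chi,a,b)$, with $b=b_0\delta_0+b_1(u)\,du$. The event $E$ that $\theta'$ fits up to time $T$ is determined by the record, and $\mathbb P_{\theta'}(E)=1$. Suppose that $\mathbb P_\theta(E)>0$.

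Since $v$ has atoms in $(0,T)$, we must have $b_0=0$. On $E$, the right-continuous function

$$t\mapsto\chi+(a*X)(t)+\int_{(t-q,t]}b_1(t-s)\,v(ds)$$

vanishes almost everywhere on $(0,T)$, and hence at $t=0$. Thus $\int_{(-q,0]}b_1(-s)\Phi_{s-}\,dS_s$ has an atom, and Lemma 3.1 forces $b_1=0$. So $b=0$. It follows that $a\ne0$, since otherwise $\chi=0$ as well.

Resample at time $0$. By (6.4), $E\cap\tilde E$ has positive probability, and on this event $a*(X-\tilde X)$ vanishes on $(-\infty,T)$. However, $A*(X-\tilde X)=\nu*(v-\tilde v)$, so $\ell(X-\tilde X)=0$ by (3.1) and (6.3). Hence

$$\ell\big(a*(X-\tilde X)\big)=\ell(a)\le p<T,$$

a contradiction. ∎

**Proof of Theorem 5.2.** The open set contains a parameter $\theta_0$ with strictly positive densities. Take $\kappa$ from Theorem 4.2. Let $B_1,B_2$ be independent Brownian bridges on $[\kappa,p-\kappa]$ and $[\kappa,q-\kappa]$, extended by zero and independent of $L$. The Cameron–Martin space $\mathcal H$ of $B=(B_1,B_2)$ contains $C_c^\infty(\kappa,p-\kappa)\times C_c^\infty(\kappa,q-\kappa)$.

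Put $\vartheta:=\theta_0+(0,B_1,B_2)\in\mathcal M$, and let $X$ be the pathwise solution with parameter $\vartheta$. With positive probability $\vartheta$ lies in the given open set, and hence in some compact subset $\Theta_0$ of it.

We compute the conditional law of $B$ given $\mathcal G_T$, where $\mathcal G_t:=\sigma(L,X|_{[-r,t]})$. The process $X$ solves the equation with parameter $\theta_0$ and the additional forcing term $\int_0^tZ_s\,ds$, where

$$Z:=B_1*X+B_2*v$$

is continuous. Given $L$, the paths $X|_{[0,t]}$ and $Z|_{[0,t]}$ therefore determine each other.

Choose $0=\tau_0<\dots<\tau_N=T$ with mesh less than $\kappa$. The bridges vanish on $[0,\kappa]$, so

$$Z|_{[\tau_j,\tau_{j+1}]}=\mathcal L_jB$$

for a continuous linear map $\mathcal L_j$ that is $\mathcal G_{\tau_j}$-measurable. Thus $\mathcal G_{\tau_{j+1}}$ is generated by $\mathcal G_{\tau_j}$ and $\mathcal L_jB$.

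Conditioning a Gaussian measure on a continuous linear map gives a Gaussian measure, whose Cameron–Martin space is the intersection of the original one with the kernel of the map [6, Section 3.10]. By induction on $j$, the law of $B$ given $\mathcal G_T$ is Gaussian with Cameron–Martin space

$$\mathcal H_T=\{(a,b)\in\mathcal H:(0,a,b)\in\mathcal N_T\}.$$

On the event $\{\mathcal H_T\ne\{0\}\}$, which is determined by $\mathcal G_T$, this law has no atoms. By Theorem 4.2 and Fubini's theorem, that event contains $\{\vartheta\in\Theta_0\}$ up to a null set. Hence, for every $\mathcal G_T$-measurable $\hat\theta$,

$$\mathbb P(\hat\theta=\vartheta,\ \vartheta\in\Theta_0)\le\mathbb E\big[\mathbf 1_{\{\mathcal H_T\ne\{0\}\}}\,\mathbb P(\vartheta=\hat\theta\mid\mathcal G_T)\big]=0 .$$

The law $\pi$ of $\vartheta$ conditioned on $\{\vartheta\in\Theta_0\}$ has the required property. ∎

**Proof of Corollary 5.3.** (a) Put $V:=[Y,Y]$ and $U_t:=\int_{-r}^tX_s\,ds$. Let $V^n$ be the realized variance process. Let $U^n$ be $\sigma_L^{-2}$ times the truncated realized variance, which discards increments larger in modulus than the fourth root of the mesh. Then $(U^n,V^n)\to(U,V)$ in probability at every fixed time [16, Chapters 3 and 9]. By monotonicity, the convergence also holds in probability in $L^1[-r,T]^2$.

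Take a dense sequence $(\psi_j)$ in $C_c^\infty(0,T)$ and define

$$\mathcal C(\theta',U,V):=\sum_j2^{-j}\Big(1\wedge\big|\langle D^2U-\eta'-\mu'*DU-\nu'*DV,\ \psi_j\rangle\big|\Big).$$

This function is jointly continuous on $\Theta_0\times L^1[-r,T]^2$. By compactness, $\mathcal C(\cdot,U^n,V^n)\to\mathcal C(\cdot,U,V)$ uniformly on $\Theta_0$, in probability. By Theorem 4.1(b), the limit almost surely vanishes only at $\theta$. Measurable minimizers of $\mathcal C(\cdot,U^n,V^n)$ over $\Theta_0$ are therefore consistent.

(b) Take $\Theta_0$ and $\pi$ from Theorem 5.2, and suppose consistent estimators exist on $\Theta_0$. Under the joint law $\pi(d\theta)\,\mathbb P_\theta$ they converge to $\theta$ in probability, and hence almost surely along a subsequence. Under the same law, $Y|_{[-r,T]}$ is almost surely a measurable function of $(L,X|_{[-r,T]})$. The limit is therefore an estimator that equals $\theta$ almost surely, contradicting Theorem 5.2. ∎

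## References

[1] L. Belkoura. Identifiability of systems described by convolution equations. *Automatica* 41 (2005), 505–512.

[2] T. Bollerslev. Generalized autoregressive conditional heteroskedasticity. *J. Econometrics* 31 (1986), 307–327.

[3] J. Bourgain. *Green's Function Estimates for Lattice Schrödinger Operators and Applications*. Princeton University Press, 2005.

[4] Yu. A. Brudnyi and M. I. Ganzburg. On an extremal problem for polynomials in $n$ variables. *Math. USSR Izv.* 7 (1973), 345–356.

[5] M. K. Camlibel, H. J. van Waarde and P. Rapisarda. The shortest experiment for linear system identification. arXiv:2407.12509.

[6] V. I. Bogachev. *Gaussian Measures*. American Mathematical Society, 1998.

[12] R. F. Engle. Autoregressive conditional heteroscedasticity with estimates of the variance of United Kingdom inflation. *Econometrica* 50 (1982), 987–1007.

[13] C. Francq and J.-M. Zakoïan. Maximum likelihood estimation of pure GARCH and ARMA-GARCH processes. *Bernoulli* 10 (2004), 605–637.

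[14] S. Haug, C. Klüppelberg, A. Lindner and M. Zapp. Method of moment estimation in the COGARCH(1,1) model. *Econometrics Journal* 10 (2007), 320–341.

[15] L. Hörmander. *The Analysis of Linear Partial Differential Operators I*, 2nd ed. Springer, 1990.

[16] J. Jacod and P. Protter. *Discretization of Processes*. Springer, 2012.

[17] C. Klüppelberg, A. Lindner and R. Maller. A continuous-time GARCH process driven by a Lévy process: stationarity and second-order behaviour. *J. Appl. Probab.* 41 (2004), 601–622.

[18] B. Ya. Levin. *Lectures on Entire Functions*. American Mathematical Society, 1996.

[19] J. L. Massey. Shift-register synthesis and BCH decoding. *IEEE Trans. Inform. Theory* 15 (1969), 122–127.

[20] R. D. Mauldin, D. Preiss and H. von Weizsäcker. Orthogonal transition kernels. *Ann. Probab.* 11 (1983), 970–988.

[21] A. Nie. A continuous time GARCH(p,q) process with delay. arXiv:1804.08824.

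[22] M. Reiß. Minimax rates for nonparametric drift estimation in affine stochastic delay differential equations. *Stat. Inference Stoch. Process.* 5 (2002), 131–152.

[23] K. Sato. *Lévy Processes and Infinitely Divisible Distributions*. Cambridge University Press, 1999.

[24] Tran. PhD thesis, 2013, as cited in [21].
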